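\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recommending Many Items to Users that React:\\
The Regret Curve of a Restless Hidden Markov Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-item version of the recommendation model of Meshram,
Gopalan and Manjunath. A user's hidden interest in an item drops when
the item is recommended and then recovers at an unknown rate. There are
$N$ items, one recommendation per slot, and recovery times of order
$N$. For a class of continuous product priors we determine the optimal
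Bayesian regret against the exact optimal policy at every horizon
$T\ge N$. Up to factors $N^{o(1)}$ and powers of $\log T$, it equals
$\min\{\sqrt{NT},N^3\}$. Thus square-root growth ends at
$T\approx N^5$. Until then the optimal rate is attained in polynomial
time by Thompson sampling with per-item refresh rates. This rests on a
scheduling theorem: densely spread refresh periods can all be served on
one fully loaded channel, with every waiting time within $N^{o(1)}$
slots of its target. For a catalog drawn from the prior, the resulting
schedule loses only $N^{-2+o(1)}$ per slot against Whittle's relaxation.
\end{abstract}

\section{Introduction}

Meshram, Gopalan and Manjunath~\cite{MGM} model a user who tires of a
recommended item by a two-state hidden Markov chain. For one item they
show that the best policy waits a fixed time between recommendations.
They also show that Thompson sampling over a finite parameter set has
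logarithmic regret. A recommender, however, chooses among many items.
For that case they propose to sample parameters for all items, compute
a refresh rate for each, and schedule the items at those rates. They
leave the analysis open.

Two difficulties arise. The first is that refresh rates collide. Items
with different periods ask for the same slots, and any loss in
resolving these conflicts adds a term linear in $T$ to the regret. The
second is that a fixed waiting time reveals only one combination of an
item's two parameters. Learning the other requires a second waiting
time. Whether that costs anything depends on the optimal joint
schedule, for which no usable description is known.

We resolve both difficulties. Our contributions are the following.
\begin{enumerate}
\item We construct a schedule that never idles and serves densely
  spread periods almost exactly (Theorem~\ref{thm:schedule}). On a
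  random catalog it loses $N^{-2+o(1)}$ per slot
  (Theorem~\ref{thm:gap}).
\item With this scheduler, the algorithm proposed in~\cite{MGM} has
  Bayesian regret $O(\sqrt{NT}\log T)$ for $T\le N^{5-o(1)}$. We show
  that every algorithm has regret $\Omega(\sqrt{NT})$ in this range.
\item A second posterior sampling algorithm has regret $O(N^3\log^5T)$
  at all horizons, and the exponent $3$ is optimal. This algorithm is
  not computationally efficient.
\end{enumerate}

\subsection{Related Work}

Index policies for this model are studied in~\cite{MGM17}. The model is
also a recharging bandit. The efficient algorithms for recharging
bandits in~\cite{KI,SZZ,PCS} measure regret against a fraction of the
optimum, which is $1-\epsilon$ for fixed $\epsilon$ in~\cite{KI}. For
restless bandits, $\tilde O(\sqrt T)$ regret is obtained in
\cite{Ortner,JT,Jiang} under various assumptions. Competing with the
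optimum there requires a planner for the joint problem. We know of no
earlier result that locates the end of square-root growth, or the level
at which it ends.

Serving prescribed periods on one channel is the subject of pinwheel
scheduling. Periods at least $n$ can be met at load
$1-3/\sqrt n$~\cite{Gas}, and the recent preprint~\cite{Pin} takes up
the question of improving this bound. In the worst case a load deficit
of order $1/n$ is unavoidable (see~\cite{MRK}). A density theorem used
as a black box therefore gives up a fraction of order $1/N$ of the
slots, whereas we need a loss near $N^{-2}$. Our construction uses the
nested round robins of perfectly periodic scheduling~\cite{BNP}. It
adds a reserve that takes in leftover items, in the spirit of the
absorbing method~\cite{RRS}.

The square-root upper bound follows the methods of~\cite{RVR,APS}. The
lower bound adapts the uninformative-price argument of~\cite{BR}.
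Polylogarithmic Bayesian regret for ordinary bandits goes back to
Lai~\cite{Lai}. Our $N^3$ bound draws on experimental design by
Gaussian width~\cite{WKJ}, on averaging over one coefficient at a time
as in smoothed analysis~\cite{BV}, and on the level-one
inequality~\cite{Tal}. Its main new ingredient is
Lemma~\ref{lem:design}.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:plan}
treats known parameters. Section~\ref{sec:alg} describes the learning
algorithms, and Section~\ref{sec:main} states the regret bounds. The
proofs are in the Appendix.

\section{Model Description and Preliminaries}
\label{sec:model}

There are $N$ items. In each slot at most one is recommended, or
\emph{played}. Item $i$ has a hidden state in $\{0,1\}$. While the item
is not played, the state moves from $0$ to $1$ with probability $q_i$
per slot, and state $1$ persists. A play earns a unit reward with
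probability $\rho_i$ in state $0$ and with probability $1$ in state
$1$. It then resets the state to $0$. Only rewards are observed. All
items start as if played in slot $0$.

The \emph{gap} of a play is the time $\tau$ since the previous play of
the same item. Given the past, its mean reward is
$1-(1-\rho_i)(1-q_i)^{\tau-1}$. Items compete for slots when recovery
takes time of order $N$. We therefore write $1-q_i=e^{-\beta_i/N}$ and
$1-\rho_i=e^{-\alpha_i-\beta_i/N}$. The mean reward becomes
\[
 f_i(\tau)=1-e^{-\alpha_i-\beta_i s},\qquad s=\tau/N .
\]
We call $s$ the \emph{scaled gap}, and put
$\theta_i=(\alpha_i,\beta_i)$ and $\theta=(\theta_1,\dots,\theta_N)$.

\begin{assumption}
\label{ass}
(a) The true parameters $\theta_1^*,\dots,\theta_N^*$ are independent.
Each has a known density on a fixed rectangle
$\Theta=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\subset(0,\infty)^2$,
and these densities lie between two positive constants.
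(b) $e^{\alpha_--\alpha_+}>1-(1-e^{-\beta_-/3})^2$.
\end{assumption}

Part (b) says that no item is good enough to be worth repeating at
once. It holds, for example, for $\Theta=[0.1,0.3]\times[2,5]$.
Assumption~\ref{ass} is in force throughout. The letters $c,C$ denote
positive constants that depend only on $\Theta$ and the density bounds,
and $N$ is larger than such a constant. We write
\[
 \Lambda=\exp\sqrt{\log N\,\log\log N}=N^{o(1)} .
\]

Let $g(\theta)$ be the optimal long-run average reward when $\theta$ is
known. The Bayesian regret of an algorithm is
\[
 R(T)=\E\big[\,T g(\theta^*)-\text{total reward in slots }1,\dots,T\,\big].
\]
Algorithms may know $T$.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item After any history, every policy earns at most $tg(\theta)+N$ in
  expectation over the next $t$ slots.
\item There are constants $c_1,C_1$ and a finite set $\X$ of periodic
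  schedules with the following properties. Each schedule plays every
  item and has all scaled gaps in $[c_1,C_1]$. For every $\theta$, some
  schedule in $\X$ has average reward $g(\theta)$.
\end{enumerate}
\end{lemma}

\section{Multiple Arms: A Near-Optimal Policy}
\label{sec:plan}

We first ignore collisions and allow real periods. Let
$h(v)=v-\log(1+v)$ for $v\ge0$. Define the \emph{refresh periods}
\begin{equation}
\label{eq:periods}
 p_i=\frac{N}{\beta_i}\,h^{-1}(\omega-\alpha_i),
\end{equation}
where $\omega>\max_i\alpha_i$ is the unique number for which
$\sum_i1/p_i=1$. Put
\[
 \lambda=1-e^{-\omega},\qquad
 \bar g(\theta)=\sum_i\frac{f_i(p_i)}{p_i},\qquad
 \ell_i(\tau)=\lambda+\tau f_i'(p_i)-f_i(\tau).
\]

\begin{lemma}
\label{lem:relax}
The number $\omega$ lies in a fixed compact subinterval of
$(\alpha_+,\infty)$, so $cN\le p_i\le CN$. With $v=(\tau-p_i)/N$, the
quantity $\ell_i(\tau)$ is within constant factors of
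$\min\{v^2,|v|\}$. Every schedule of length $t$ has mean reward
\begin{equation}
\label{eq:identity}
 t\bar g(\theta)-\lambda\cdot\#\{\text{idle slots}\}-\sum_iL_i,
 \qquad
 L_i=\sum_{\text{plays of }i}\ell_i(\tau)
     +f_i'(p_i)\,(t-\text{last play of }i).
\end{equation}
\end{lemma}

\begin{remark}
The number $\lambda$ is the passivity subsidy of~\cite{MGM}. The bound
from Whittle's relaxation~\cite{Whittle} is
$\min_{\lambda'\ge0}[\lambda'+\sum_i\sup_{\tau\in\mathbb N}
(f_i(\tau)-\lambda')/\tau]$. It lies between $g$ and $\bar g$.
\end{remark}

\subsection{Realizing the Refresh Periods}

By~\eqref{eq:identity}, an idle slot costs a constant, while a gap that
is off by $j$ slots costs only about $(j/N)^2$. So we want a schedule
that never idles and keeps each gap near its period. The next theorem
is deterministic, and its constants depend only on $c_0$ and $C_0$.

\begin{theorem}
\label{thm:schedule}
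Let $c_0N\le p_1\le\dots\le p_N\le C_0N$ be real numbers with
$\sum_i1/p_i=1$. Suppose there is an interval $I$ of length $c_0$ such
that each of its subintervals of length $\Lambda/N$ contains some
$\log p_i$. Then there are an integer $m\le C\Lambda^2$ and a schedule
without idle slots in which every item is first played by slot $CN$,
and every later gap $\tau$ of item $i$ satisfies
\[
 |\tau-p_i|\le p_{i+m}-p_{i-m}+\Lambda^C .
\]
Indices are truncated to $\{1,\dots,N\}$. The schedule can be
constructed in expected polynomial time and then generated in
polynomial time per slot.
\end{theorem}

In particular, if also $p_{i+1}-p_i\le\Lambda$ for all $i$, then all
these gaps are within $N^{o(1)}$ slots of their targets. For a random
catalog the periods thin out near the ends of their range, but this
costs little.

\begin{theorem}
\label{thm:gap}
With probability at least $1-N^{-2}$ under the prior, the
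periods~\eqref{eq:periods} satisfy the hypothesis of
Theorem~\ref{thm:schedule} and the following holds. The resulting
schedule has gaps $p_i+o(N)$ after the first plays. From any starting
state and for every $t$, it earns at least
\[
 t\big(\bar g(\theta)-\Lambda^CN^{-2}\big)-CN
\]
in its first $t$ slots. Moreover
$cN^{-2}\log^{-5}N\le\E[\bar g-g]\le\Lambda^CN^{-2}$.
\end{theorem}

\section{Thompson Sampling Learning Algorithms}
\label{sec:alg}

The likelihood factors over items. The posterior is therefore always a
product of $N$ distributions on $\Theta$. Averaged over histories, a
posterior sample is distributed as the prior. This is why the
average-case guarantee of Theorem~\ref{thm:gap} suffices for
Algorithm~\ref{alg:one}. We enlarge $C_1$, keeping $\X$ fixed, so that
$C_1\ge1+p_i/N$ for all $i$ and $\theta$. In particular $C_1\ge2$.

\begin{algorithm}[ht]
\caption{Thompson sampling with refresh rates}
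\label{alg:one}
\begin{algorithmic}
\FOR{each epoch of $\lceil\sqrt{NT}\rceil$ slots}
\STATE Draw $\theta$ from the posterior and compute the
  periods~\eqref{eq:periods}.
\STATE If Theorem~\ref{thm:schedule} applies and bounds every deviation
  by $p_1/2$, play its schedule. Otherwise play round robin.
\STATE Update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For longer horizons we use mixtures of schedules in $\X$. For $x\in\X$,
let $\pi_{i,x}$ be the distribution of the scaled gaps of item $i$,
each gap weighted by its length. Put
$u_{(\alpha,\beta)}(s)=(1-e^{-\alpha-\beta s})/s$. Then
\[
 V_\theta(x)=\sum_i\int u_{\theta_i}\,d\pi_{i,x}
\]
is $N$ times the average reward of $x$. So $\max V_\theta=Ng(\theta)$.
Here and below an unlabelled maximum is over $\X$. For a distribution
$\mu$ on $\X$, we write $V_\theta(\mu)$ for the mean of $V_\theta$.

Fix $0<\epsilon\le1/N$. Let $\bar s_i$ and $J_i$ be the mean and
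variance of $\sum_x\mu(x)\pi_{i,x}$. Let $\xi_1,\dots,\xi_N$ be
independent standard Gaussian vectors in $\mathbb R^2$. With $\nabla$
the gradient in the parameter, define
\begin{equation}
\label{eq:fields}
 B_i=\sqrt{\frac{\epsilon}{J_i+\epsilon}},\qquad
 \Gamma(x)=\sum_iB_i\int\ip{\xi_i}{\nabla u_{\theta_i}}\,d\pi_{i,x},
 \qquad
 Y(x)=\sum_iB_i^2\int|s-\bar s_i|\,d\pi_{i,x}.
\end{equation}
Call $\mu$ an \emph{$\epsilon$-design} for $\theta$ if some random
maximizer of $V_\theta+\kappa\Gamma+\kappa Y$ has law $\mu$. The
constant $\kappa$ is fixed in Appendix~\ref{app:long}, and designs
exist by Lemma~\ref{lem:design}.

The number $B_i$ is the accuracy with which playing $\mu$ reveals
$\theta_i$. A design therefore plays the schedules that could be
optimal under errors of the size that it leaves behind. The term $Y$
allows for the nonlinearity of $u$ in the parameter.

\begin{algorithm}[ht]
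\caption{Thompson sampling with designs}
\label{alg:two}
\begin{algorithmic}
\STATE Play $N$ rounds of round robin with period $N$. Then play $N$
  rounds with period $2N$, idling in the unused slots.
\FOR{epoch $e=0,1,2,\dots$, of length $t_e=2^e\lceil N^2\log T\rceil$}
\STATE Draw $\theta^e$ from the posterior.
\STATE Choose an $\epsilon_e$-design $\mu^e$ for $\theta^e$, where
  $\epsilon_e=N\log T/t_e$.
\STATE Play the schedule that Lemma~\ref{lem:realize} builds from
  $\mu^e$, and update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Result -- Regret Bounds}
\label{sec:main}

\begin{theorem}[Main Result -- the regret curve]
\label{thm:main}
Let Assumption~\ref{ass} hold, and let $T\ge N$.
\begin{enumerate}
\item Algorithm~\ref{alg:one} has
  $R(T)\le C\sqrt{NT}\log T+T\Lambda^CN^{-2}$. If it plays an optimal
  schedule in $\X$ for each sample instead, the second term can be
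  dropped.
\item Algorithm~\ref{alg:two} has $R(T)\le CN^3\log^5T$.
\item Every algorithm has
  $R(T)\ge c\min\{\sqrt{NT},\,N^3\Lambda^{-C}\}$.
\end{enumerate}
\end{theorem}

\noindent\emph{Discussion.} Given posterior samples,
Algorithm~\ref{alg:one} runs in polynomial time. By parts 1 and 3, it
is within a factor $O(\log T)$ of the best possible regret for
$N\le T\le N^5\Lambda^{-C}$. The scheduling theorem is needed for the
lower bound as well as the upper bound, since it shows that the exact
optimum is almost as large as $\bar g$.

The exponent $3$ has a simple informal explanation. By slot $t$ an item
has been played about $t/N$ times. If it alternates between two
adjacent waiting times, their scaled difference is $1/N$. The slope of
its reward curve is then known with squared error about $N^3/t$. A loss
of this order per slot sums to $N^3\log T$. The difficulty is that an
optimal schedule may hold some items at a single waiting time, and that
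rival schedules may change many items together. The proof makes no
assumption about either possibility.

\section{Discussion and Directions}

Thompson sampling with refresh rates is nearly optimal for horizons up
to almost $N^5$. After that point the optimal regret grows only by
factors $N^{o(1)}$ and powers of $\log T$.

The results are Bayesian and asymptotic. The powers of $\Lambda$ are
too large to give useful guarantees at practical catalog sizes, and we
report no simulations. Three questions remain. Can $\Lambda^C$ be
replaced by a power of $\log N$? Can an efficient algorithm reach the
$N^3$ plateau? And what is the regret curve when
Assumption~\ref{ass}(b) fails badly, so that a few items may take a
constant share of the slots?

\appendices

\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:relax}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The expected reward of a policy is the expected sum of $f_i(\tau)$ over
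its plays. So it suffices to consider fixed schedules. Let $r_t$ be the
best total over $t$ slots from the initial state. Another starting
state only lengthens each item's first gap, which adds between $0$ and
$N$. Thus $r_t$ is superadditive, and $g=\sup_tr_t/t$. Part 1 follows.

Take a schedule attaining $r_t$. Deleting a play of item $j$ with gap
$\tau$ loses at most $f_j(\tau)$. Inserting item $i$ at scaled
distances $s,s'$ from its previous and next plays gains
\[
 1-e^{-\alpha_i}\big[1-(1-e^{-\beta_is})(1-e^{-\beta_is'})\big],
\]
where $s'=\infty$ if there is no next play.

Suppose $i$ is absent from $\lfloor C_1N\rfloor$ consecutive slots. One
of the middle $N+1$ slots is idle or holds a play with gap at most $N$.
Giving this slot to $i$ loses at most $1-e^{-\alpha_+-\beta_+}$. For
large $C_1$ it gains more, a contradiction.

Suppose a play after slot $N$ has scaled gap below $c_1$. Some item is
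not played within distance $N/3$ of this slot. Giving the slot to that
item loses at most $1-e^{-\alpha_+-\beta_+c_1}$. By
Assumption~\ref{ass}(b), for small $c_1$ it gains more, again a
contradiction.

After slot $N$ the schedule is therefore a walk in a finite graph. The
vertices are the vectors of times since last play, and the edges
respect the two gap bounds. Let $\X$ be the set of simple cycles of
this graph. Decompose the walk into cycles and a path of bounded
length, and let $t\to\infty$. This proves part 2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Some $p_i$ is at least $N$, and some is at most $N$. Hence
$\alpha_-+h(\beta_-)\le\omega\le\alpha_++h(\beta_+)$. Comparing Taylor
coefficients gives $2e^{2v/3}-e^{v/3}\ge1+v$, that is,
$1-(1-e^{-v/3})^2\ge e^{-h(v)}$. So Assumption~\ref{ass}(b) implies
$\alpha_-+h(\beta_-)>\alpha_+$.

Equation~\eqref{eq:periods} says that $f_i(p_i)-p_if_i'(p_i)=\lambda$.
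It follows that $\bar g=\lambda+\sum_if_i'(p_i)$ and
\[
 \ell_i(\tau)=e^{-\alpha_i-\beta_ip_i/N}\,(e^{-\beta_iv}-1+\beta_iv).
\]
Since $v\ge-C$, this gives the bounds on $\ell_i$. Summing
$f_i(\tau)=\lambda+\tau f_i'(p_i)-\ell_i(\tau)$ over all plays
gives~\eqref{eq:identity}.
\end{proof}

\section{Proofs of Theorems \ref{thm:schedule} and \ref{thm:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
A \emph{stream} with step $P$ is a periodic word of items in which each
of its items recurs at a constant spacing. It is read at one letter
every $P$ units of real time, so each of its items has an exact real
period $p_i'$. A single item is a stream with any step we choose.
Interleaving $j$ disjoint streams of step $P$ gives one stream of step
$P/j$ and leaves all real periods unchanged. We will place all items in
$\Lambda^C$ streams, with $p_i'$ close to $p_i$.

\emph{Step 1: nodes.} Let $H$ be the largest integer with
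$\delta:=(2\Lambda)^{-H}\ge\Lambda^{15}/N$. Then
\[
 \delta\le2\Lambda^{16}/N,\qquad
 2\le H\le\sqrt{\log N/\log\log N},\qquad (\log N)^H\le\Lambda .
\]
By Chebyshev's bound, $[\Lambda,2\Lambda]$ contains at least
$c\Lambda/\log\Lambda$ primes. A fraction at least $c/H$ of them lie in
one window $[y,ye^{c_0/(8H)}]$ with $\Lambda\le y\le2\Lambda$. From
these choose $H$ disjoint classes of $b=\lceil\Lambda/\log^3N\rceil$
primes each.

A \emph{node of level $r$} is a pair $(a,n)$. Here $a>0$ is a base, and
$n$ is a product of $r$ primes from distinct classes. The node will
hold streams of step $an$, and its \emph{position} is $\log(an)$. Nodes
with the same base have positions at least $\delta$ apart, because
their values of $n$ are distinct integers not exceeding $1/\delta$.

\emph{Step 2: bases.} Let $z$ be the midpoint of $I$. Choose
$K=\lceil C\log N/(b^{H-1}\delta)\rceil\le\Lambda^6$ bases
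independently, with $\log(ay^H)$ uniform on $[z-c_0/4,z+c_0/8]$. All
nodes of level $H$ then lie in the middle half of $I$.

Let $I'=[z-c_0/8,z]-\log y$, and fix $z'\in I'$. For each of at least
$b^{H-1}$ products $n$ of level $H-1$, the event
$\log(an)\in[z',z'+\delta)$ has probability at least $c\delta$. These
events are disjoint. Take a union bound over a $\delta$-grid in $I'$.
With probability at least $1/2$, every point of $I'$ is within
$2\delta$ of a node of level $H-1$. Repeat the choice until this holds.

\emph{Step 3: the reserve.} Put
$n_0=\lceil8\Lambda^2(8H\Lambda/b)^H\rceil\le\Lambda^7$. Cut $I$ into
half-open cells of length $\delta$. A full cell contains at most $K$
nodes of level $H$. It contains at least $\Lambda^{14}/2$ of the points
$\log p_i$, and so at least $Kn_0$ with $i$ even. Give each node of
level $H$ its own $n_0$ even-indexed items from its cell, as one-item
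streams. These items have $|\log(p_i'/p_i)|\le\delta$.

\emph{Step 4: the other items.} Split the remaining items, in order,
into groups of between $m_0$ and $2m_0$ items, where
$m_0=\lceil C\Lambda^2\rceil$. All odd indices remain, so a group spans
at most $m=4m_0$ indices.

Let $p$ be the period of one member of a group. There is an integer $j$
of order $\Lambda$ such that $\log(p/j)$ and $\log(p/(j+1))$ both lie
in $I'$. The group has at least $j(j+1)$ items, so it splits exactly
into batches of sizes $j$ and $j+1$. For a batch of size $j'$, take a
node $(a,n)$ of level $H-1$ within $2\delta$ of $\log(p/j')$. Give each
item of the batch the real period $j'an$. Interleave these items and
place the resulting stream at that node. Every item is now placed, and
\begin{equation}
\label{eq:close}
 |p_i'-p_i|\le p_{i+m}-p_{i-m}+CN\delta .
\end{equation}

\emph{Step 5: merging without remainder.} Process the levels
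$r=H,\dots,2$ in turn. Suppose a node $(a,j_1\cdots j_r)$ holds
$k\ge8\Lambda^2$ streams. For each $l$, form
$\lfloor k/(4H\Lambda)\rfloor$ batches of $j_l$ streams. This uses at
most $k/2$ streams. At least $4\Lambda^2\ge j_1j_2$ remain. Since $j_1$
and $j_2$ are coprime, the remainder splits exactly into batches of
these two sizes. Interleave each batch of size $j_l$, and send it to
the node obtained by deleting the factor $j_l$.

Each node of level $r-1$ receives streams from at least $b$ nodes of
level $r$. The minimum count therefore falls by a factor of at most
$8H\Lambda/b$ per level. By the choice of $n_0$ it stays at least
$8\Lambda^2$, so the procedure never fails. At each node of level $1$,
interleave all its streams. This leaves $K'=KHb\le\Lambda^8$ streams.

\emph{Step 6: slots.} Start all streams at time $0$. Sort their letters
by real time, breaking ties by a fixed order of the streams. Give the
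$t$th letter slot $t$. The total rate of letters is
$\nu=\sum_i1/p_i'$. Between consecutive plays of $i$, a stream of step
$P$ contributes $p_i'/P$ letters, up to an error of one. So each gap of
$i$ is within $K'$ of $\nu p_i'$, and its first play comes by slot
$\nu p_i'+K'$.

Finally, $\sum_i(p_{i+m}-p_{i-m})\le CmN$, so~\eqref{eq:close} gives
$|\nu-1|\le C(m/N+\delta)$. This proves the gap bound. Storing each
stream as a tree of round robins gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
First treat $\omega$ as a fixed number in the interval of
Lemma~\ref{lem:relax}. Then
\[
 \log(p_i/N)=\log h^{-1}(\omega-\alpha_i)-\log\beta_i
\]
is a sum of monotone bi-Lipschitz functions of $\alpha_i$ and
$\beta_i$. Its range is an interval $I_\omega$ of length of order $1$.
Its density at $z$ is at least $c\,d(z)$, where $d(z)$ is the distance
to the boundary of $I_\omega$. So a subinterval of length $w$ that
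contains $z$ has probability at least $cw\max\{w,d(z)\}$.

Take a union bound over $\omega$ and the two endpoints, on grids of
mesh $N^{-2}$. All positions are Lipschitz in $\omega$. Hence, with
probability at least $1-N^{-2}$ and for all $\omega$ at once, every
subinterval that contains $z$ and no sample point satisfies
\[
 w\max\{w,d(z)\}\le C\log N/N .
\]
Apply this at the actual value of $\omega$. The hypothesis of
Theorem~\ref{thm:schedule} holds near the middle of the range. The
spacings $w_j$ of the sorted points satisfy
\[
 \sum_jw_j^2\le C\int_{I_\omega}
 \min\Big\{\sqrt{\tfrac{\log N}{N}},\tfrac{\log N}{N d(z)}\Big\}\,dz
 \le\frac{C\log^2N}{N}.
\]
By Cauchy--Schwarz, $\sum_i(p_{i+m}-p_{i-m})^2\le N\Lambda^C$. In
particular all gaps after the first plays are $p_i+o(N)$. Each item is
then played at most $1+Ct/N$ times in $t$ slots.
Lemma~\ref{lem:relax} gives $\sum_iL_i\le CN+t\Lambda^CN^{-2}$.

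This proves the reward bound and the upper bound on $\E[\bar g-g]$. The
lower bound on $\E[\bar g-g]$ is not used elsewhere. It is proved at
the end of Appendix~\ref{app:long}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}, Parts 1 and 3}

Call a play \emph{regular} if its scaled gap is at most $C_1$.

\begin{lemma}
\label{lem:conc}
Fix a slot $t\le T^2$. Suppose that $\theta$ and $\theta'$ each have
the posterior law given the history at slot $t$. With probability at
least $1-T^{-5}$, for all $i$,
\[
 \sum_{\text{past regular plays of }i}
 \ip{\theta_i-\theta_i'}{(1,s)}^2\le C\log T .
\]
\end{lemma}

\begin{proof}
Fix an item and a candidate parameter. At the $j$th play, let $d_j$ be
the candidate's mean reward minus the true mean, and let $n_j$ be the
reward noise. By Hoeffding's lemma, $\exp\sum_j(2n_jd_j-d_j^2/2)$ is a
supermartingale. Mean rewards are Lipschitz in the parameter, uniformly
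in the gap. Take a union bound over the items and a grid of mesh
$T^{-2}$. With probability at least $1-T^{-6}$, all candidates satisfy
$2\sum n_jd_j\le\frac12\sum d_j^2+C\log T$.

The least squares estimate satisfies $\sum d_j^2\le2\sum n_jd_j$, and
hence $\sum d_j^2\le C\log T$. This estimate is a function of the
history. The same bound therefore holds with $\theta$ or $\theta'$ in
place of $\theta^*$. Now use the triangle inequality, and the fact that
$1-e^{-v}$ has derivative at least $c$ on the relevant bounded range.
\end{proof}

\begin{proof}[Proof of part 1]
Let $t_0=\lceil\sqrt{NT}\rceil$. Each sample is marginally distributed
as $\theta^*$. By Theorem~\ref{thm:gap} and $g\le\bar g$,
\[
 R(T)\le T\Lambda^CN^{-2}+CN\lceil T/t_0\rceil
       +\E\sum|\text{sampled mean}-\text{true mean}| .
\]
The sum omits the first play of each item in each epoch, which the
second term covers. All remaining plays are regular.

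Fix an item, and write $\phi=(1,s)^\top$. Let $G$ be the identity
matrix plus $\sum\phi\phi^\top$ over its regular plays before the
current epoch. On the event of Lemma~\ref{lem:conc}, each summand is at
most $C(\log T\cdot\phi^\top G^{-1}\phi)^{1/2}$.

There are $O(\log T)$ epochs in which $\det G$ more than doubles. Each
contains $O(t_0/N)$ plays of the item. In any other epoch $\det G$
grows by a factor $r\le2$, and
$\sum\phi^\top G^{-1}\phi\le r-1\le2\log r$. These sums total
$O(\log T)$. By Cauchy--Schwarz, the item contributes
$O(\sqrt{T/N}\log T)$. Summing over the items proves the bound.

For the second assertion, use Lemma~\ref{lem:basic}. Applied to the
rest of a whole number of periods, it shows that any $t$ consecutive
slots of an optimal cycle earn at least $tg-N$. They earn at least
$tg-2N$ from an arbitrary state. Use this in place of
Theorem~\ref{thm:gap}.
\end{proof}

\begin{proof}[Proof of part 3]
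We first show that for all $T\ge N$,
\begin{equation}
\label{eq:lower}
 R(T)+T\,\E[\bar g-g]\ \ge\ \sum_i\E L_i\ \ge\ c\sqrt{NT}.
\end{equation}
The first inequality follows from~\eqref{eq:identity}. For the second,
fix $i$ and the parameters of the other items. Write $s^*=p_i/N$. For
$\theta_i$ in the concentric copy of $\Theta$ with half the side
lengths, put
\[
 \theta_i'=\theta_i+\eta\,(-s^*,1),\qquad \eta=\eta_0(N/T)^{1/4},
\]
where $\eta_0$ is a small constant. This change keeps the mean reward
at scaled gap $s^*$ fixed.

At fixed $\omega$, the derivative of $p_i/N$ in the direction
$(-s^*,1)$ is $1/\beta_i^2$, by~\eqref{eq:periods}. Implicit
differentiation gives $\partial\omega/\partial\theta_i=O(1/N)$. So the
change moves $p_i/N$ by at least $c\eta$.

Let $L_i$ and $L_i'$ be the losses of one trajectory under the two
parameters. By Lemma~\ref{lem:relax}, each gap of scaled length $s$
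adds at least $c\eta^2s$ to $L_i+L_i'$. So does the final stretch after
the last play. Thus $L_i+L_i'\ge c\eta^2T/N$ on every trajectory.

At scaled gap $s$, the two failure probabilities are
$w=e^{-\alpha_i-\beta_is}$ and $w'=we^{-\eta(s-s^*)}$. Their Bernoulli
divergence is at most
\[
 \frac{(w-w')^2}{w'(1-w')}\le C\eta^2\min\{(s-s^*)^2,1\}.
\]
By the chain rule, the trajectory laws satisfy
$\mathrm{KL}(P_\theta\|P_{\theta'})\le C\eta^2\E_\theta L_i$. The
Bretagnolle--Huber inequality~\cite[Theorem~14.2]{LS} states that
$P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. With
$E=\{L_i\ge L_i'\}$, it gives
\[
 \E_\theta L_i+\E_{\theta'}L_i'
 \ge c\eta^2(T/N)\exp(-C\eta^2\E_\theta L_i).
\]
Whether or not $\E_\theta L_i\ge\eta^{-2}$, the left side is at least
$c\sqrt{T/N}$. For small $\eta_0$, the map $\theta_i\mapsto\theta_i'$
is injective, takes values in $\Theta$, and has Jacobian at least
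$1/2$. Integrating against the prior gives $\E L_i\ge c\sqrt{T/N}$.
This proves~\eqref{eq:lower}.

By the upper bound in Theorem~\ref{thm:gap}, we get
$R(T)\ge c\sqrt{NT}$ for $T\le T_1:=\lfloor N^5\Lambda^{-C}\rfloor$.
For larger $T$, Lemma~\ref{lem:basic} gives $R(T)\ge R(T_1)-N$.
\end{proof}

\section{Preliminary Results Towards Proving Part 2}

In this appendix $\iota=\log(1/\epsilon)$, and constants may depend on
$\kappa$. The first lemma is a form of the level-one inequality.

\begin{lemma}
\label{lem:level}
Let $M$ be the convolution of a nonnegative measure on $\mathbb R^d$
with the standard Gaussian density. If $M\le C$ everywhere, then
$|\nabla M(0)|\le C\sqrt\iota\,(M(0)+\epsilon)$.
\end{lemma}

\begin{proof}
The function $e^{|\zeta|^2/2}(M(\zeta)+\epsilon)$ is the Laplace
transform of a nonnegative measure, so it is log-convex. Put
$w=\nabla M(0)/(M(0)+\epsilon)$. The tangent inequality at $0$,
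evaluated at $\zeta=w$, gives
$\log(C+\epsilon)\ge\log\epsilon+|w|^2/2$.
\end{proof}

\begin{lemma}
\label{lem:design}
Every $\theta$ has an $\epsilon$-design $\mu$, which can be chosen
measurably. There is a function $D$ with
$\E D(\theta^*)\le CN^3\epsilon\iota^3$ such that every design
satisfies
\begin{equation}
\label{eq:design}
 \E_\xi\max(V_\theta+\kappa\Gamma+\kappa Y)-\max V_\theta\le D(\theta),
 \qquad
 \max V_\theta-V_\theta(\mu)\le D(\theta).
\end{equation}
\end{lemma}

The radii $B_i$ depend on $\theta$ in an uncontrolled way, which
prevents a direct averaging over the prior. We remove this dependence
by maximizing over all ways of choosing a schedule from $\xi$. We then
show that wherever the maximum is large, it is strongly curved in the
coordinates of $\theta$. Curvature has a small average, because slopes
are bounded.

\begin{proof}
\emph{Step 1: existence.} Given $\mu$, the possible laws of random
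maximizers form the subdifferential at $0$ of the convex function
\[
 w\in\mathbb R^{\X}\mapsto\E\max(V_\theta+\kappa\Gamma+\kappa Y+w).
\]
This set is nonempty, convex and compact, with closed graph in
$(\theta,\mu)$. Kakutani's theorem gives a fixed point. The fixed
points also have closed graph, so there is a measurable selection.

\emph{Step 2: an auxiliary maximum.} Let
$\mathcal L=[c_1,C_1]\cap N^{-1}\mathbb Z$. A \emph{rule} consists of
points $\sigma_1,\dots,\sigma_N\in\mathcal L$ and a Markov kernel that
picks $X\in\X$ given $\xi\in\mathbb R^{2N}$. For a rule define
\begin{gather*}
 v_i(x)=\int(s-\sigma_i)^2\,d\pi_{i,x},\qquad
 z_i(x)=\int\big(\nabla u_{\theta_i}(s)
        -\nabla u_{\theta_i}(\sigma_i)\big)\,d\pi_{i,x},\\
 Q_i=\E v_i(X)+\epsilon,\qquad b_i=\sqrt{\epsilon/Q_i},\qquad
 M_i=\E\ip{\xi_i}{z_i(X)},\qquad
 F=\E V_\theta(X)+4\kappa\sum_ib_iM_i .
\end{gather*}
Let $\Psi(\theta)$ be the maximum of $F$ over all rules. It is attained
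because the kernels form a weak-$*$ compact set.

On $\mathcal L$ we have
\begin{equation}
\label{eq:lattice}
 |s-s'|\le N(s-s')^2 .
\end{equation}
Hence $z_i(x)$ and its first two derivatives in $\theta_i$ are at most
$CNv_i(x)$ in norm. Since $v_i\le C$, truncating $|\xi_i|^2$ at
$C\iota$ gives
\begin{equation}
\label{eq:trunc}
 \E[(1+|\xi_i|^2)\,v_i(X)]\le C\iota Q_i .
\end{equation}

\emph{Step 3: comparison with a design.} Let $X$ be the maximizer that
defines a design. Put $W_0=\E\Gamma(X)=\sum_iB_iM_i$ and
$R_0=\max V_\theta-V_\theta(\mu)$. Apply~\eqref{eq:lattice} to two
independent gaps. This gives
$\E Y(X)\le\sum_i2NB_i^2J_i\le2N^2\epsilon$.

The first quantity in~\eqref{eq:design} is nonnegative by Jensen's
inequality. It equals $\kappa W_0+\kappa\E Y(X)-R_0$. So both
quantities in~\eqref{eq:design} are at most
$\kappa W_0+2\kappa N^2\epsilon$.

View $X$ as a rule, with $\sigma_i$ the point of $\mathcal L$ nearest
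to $\bar s_i$. Then $Q_i\le2J_i+\epsilon$, so $b_i\ge B_i/2$. Also
$M_i\ge0$, since $z_i(X)$ is a positive multiple of the
$\xi_i$-gradient of a convex function of $\xi$. Therefore
\[
 \Psi-\max V_\theta\ge2\kappa W_0-R_0\ge\kappa W_0-2\kappa N^2\epsilon .
\]
So we may take $D=\Psi-\max V_\theta+4\kappa N^2\epsilon$. It remains
to bound the prior mean of $\Psi-\max V_\theta$.

\emph{Step 4: the mean curvature is small.} Index the $2N$ scalar
coordinates by $k$. Let $w$ denote coordinate $k$ of $\theta$, and let
$i$ be its item. Take $\sigma\in\mathcal L$ and a power of two $U$ with
$N\epsilon<U\le CN$. Let $\varphi(w)$ be the supremum of
$F-u_{\theta_i}(\sigma)$ over the rules with $\sigma_i=\sigma$ and
$NQ_i<U$. The other coordinates of $\theta$ are held fixed, and empty
classes of rules are ignored.

By Step 2, each function in this supremum has first and second
derivatives at most $C_2\iota U$ in absolute value, for a constant
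$C_2$. So $\varphi$ is $C_2\iota U$-Lipschitz, and
$\varphi+C_2\iota Uw^2/2$ is convex. Define
\[
 \chi_{k,\sigma,U}(\theta)=C_2\iota U+\liminf_{t\to0}
 \frac{\varphi(w+t)+\varphi(w-t)-2\varphi(w)}{t^2}\ \ge0 .
\]
The integral of the second difference quotient over an interval is at
most twice the Lipschitz constant. Fatou's lemma therefore gives
$\int\chi_{k,\sigma,U}\,dw\le C\iota U$. There are $O(N^2\iota)$
triples $(k,\sigma,U)$, and the prior densities are bounded. Hence
\begin{equation}
\label{eq:Xi}
 \Xi:=\sum_{k,\sigma,U}\frac{\chi_{k,\sigma,U}}{U}
 \qquad\text{satisfies}\qquad
 \E\,\Xi(\theta^*)\le CN^2\iota^2 .
\end{equation}

\emph{Step 5: shifting a maximizing rule.} Fix an interior $\theta$
with $\Xi(\theta)<\infty$, and a rule attaining $\Psi(\theta)$. Put
$W=\sum_ib_iM_i$, so that $\Psi-\max V_\theta\le4\kappa W$.

The objective $F$ is a smooth function of quantities that are affine in
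the kernel. A maximizing kernel therefore also maximizes the
linearization of $F$. This means that $X$ almost surely attains
\[
 \Phi(\xi)=\max_x\Big[V_\theta(x)+4\kappa\sum_ib_i
 \Big(\ip{\xi_i}{z_i(x)}-\frac{M_i}{2Q_i}\,v_i(x)\Big)\Big].
\]
The function $\Phi$ is convex, and
$\nabla_{\xi_i}\Phi=4\kappa b_iz_i(X)$ almost everywhere.

For $\zeta\in\mathbb R^{2N}$, let the \emph{shifted rule} apply the
same kernel to $\xi+\zeta$. Under it, the mean of a function
$\psi(\xi,X)$ equals
$\E[\psi(\xi-\zeta,X)e^{\ip{\zeta}{\xi}-|\zeta|^2/2}]$ under the
original rule. In particular it is smooth in $\zeta$. Write
$\partial_k$ for $\partial/\partial\zeta_k$ at $\zeta=0$. Put
$\bar\Phi(\zeta)=\E\Phi(\xi+\zeta)$. Let $a_k$ be the term of $M_i$
that belongs to coordinate $k$. Gaussian integration by parts gives
$\partial_k^2\bar\Phi=4\kappa b_ia_k\ge0$.

In the same way, $M_i(\zeta)$ is a constant multiple of the Gaussian
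convolution of the nonnegative measure $\Delta_{\xi_i}\Phi$. It is
bounded because $z_i$ is bounded. Lemma~\ref{lem:level} applies to
$M_i(\zeta)$ and to $Q_i(\zeta)-\epsilon$, and yields
\begin{equation}
\label{eq:level}
 \sum_k(\partial_kQ_i)^2\le C\iota Q_i^2,\qquad
 \sum_k(\partial_kM_i)^2\le C\iota(M_i+\epsilon)^2 .
\end{equation}

Under the shifted rule, the linearized objective equals
$\bar\Phi(\zeta)-\ip{\zeta}{\nabla\bar\Phi(\zeta)}$, up to a constant.
Its second derivative in $\zeta_k$ at $0$ is $-4\kappa b_ia_k$. The
chain rule now gives
\[
 \partial_k^2F=-4\kappa b_ia_k+4\kappa\sum_jb_j
 \Big[\frac{3M_j(\partial_kQ_j)^2}{4Q_j^2}
      -\frac{\partial_kQ_j\,\partial_kM_j}{Q_j}\Big].
\]
Since $M_j\ge0$, we have $\partial_k^2F\ge-\gamma_k$, where
\[
 \gamma_k=4\kappa b_ia_k
  +4\kappa\sum_j\frac{b_j}{Q_j}\,|\partial_kQ_j|\,|\partial_kM_j| .
\]
By Cauchy--Schwarz in $k$ and~\eqref{eq:level},
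\begin{equation}
\label{eq:cost}
 \sum_k\gamma_k\le C\iota\,(W+N\epsilon).
\end{equation}

\emph{Step 6: a large $W$ forces large curvature.} Consider the mixed
derivative of $F$ in $w$ and $\zeta_k$. The term $\E V_\theta(X)$
contributes $a_k$. The only other term that depends on $w$ is
$4\kappa b_iM_i$. By~\eqref{eq:trunc} and~\eqref{eq:level}, its
contribution $a_k'$ satisfies $|a_k'|\le C\iota^2b_iNQ_i$.

Choose $U$ with $U/2\le NQ_i<U$, and write
$\chi_k=\chi_{k,\sigma_i,U}$. The maximizing rule attains the supremum
that defines $\varphi(w)$, and its small shifts stay in the same class.
For any real $r$, bound $\varphi(w\pm t)$ from below by using the shift
$\zeta_k=\pm rt$. This gives
\[
 \chi_k\ge2r(a_k+a_k')-r^2\gamma_k .
\]
As $r$ is arbitrary, $|a_k+a_k'|\le\sqrt{\gamma_k\chi_k}$.

Multiply by $b_i$, and use $b_i^2Q_i=\epsilon$ and
$b_i^2\le2N\epsilon/U$. Summing over $k$ gives
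\[
 W\le\Big(\sum_k\gamma_k\Big)^{1/2}(2N\epsilon\,\Xi)^{1/2}
      +C\iota^2N^2\epsilon .
\]
By~\eqref{eq:cost}, $W\le C\iota N\epsilon\,\Xi+C\iota^2N^2\epsilon$.
The lemma now follows from~\eqref{eq:Xi}.
\end{proof}

Schedules in $\X$ may have very long periods. The last lemma realizes a
mixture of them in a prescribed time.

\begin{lemma}
\label{lem:realize}
Let $\bar V$ be the posterior mean of $V_{\theta^*}$. For every
distribution $\mu$ on $\X$ and every $t$, there is a schedule of length
$t$ with two properties. Its posterior mean reward is at least
$t\bar V(\mu)/N-CN^2$. For each $i$, its regular plays of item $i$
satisfy
\[
 \min_{\sigma\in\mathbb R}\sum(s-\sigma)^2\ge ctJ_i/N-CN .
\]
\end{lemma}

\begin{proof}
Attach a vector of $d=3N+2$ numbers to each slot of each cycle. Two
entries are $1$ and the posterior mean reward of the slot. For the item
played, three entries are $\tau,\tau s,\tau s^2$. The other entries are
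zero. Regard each slot as a unit interval, and take from each cycle $x$
a segment of length $2^jt\mu(x)$. The total vector is $2^jt$ times the
$\mu$-average of the cycle means, with an error bounded independently
of $j$.

The Hobby--Rice theorem~\cite{HR} states that $d$ integrable functions
on an interval can be halved simultaneously by making at most $d$ cuts
and taking alternate pieces. Apply it to the concatenated segments, and
keep the half with fewer pieces. This turns $r$ segments into at most
$(r+d)/2$. After $j$ halvings, with $j$ large, at most $d$ segments
remain. They have total length $t$, and their total vector is within
$1$ of $t$ times the average.

Discard fractional slots, play the segments in turn, and pad with idle
slots. Within each segment, only an item's first play can have a
changed gap. So $O(N)$ plays per item are lost or changed. This gives
the reward bound. Before these changes,
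$\sum\tau(s-\sigma)^2\ge tJ_i-C$ for all $\sigma\in[0,C_1]$. Since
$\tau\le C_1N$, the second bound follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}, Part 2}
\label{app:long}

We may assume $T\ge N^3$. By Lemma~\ref{lem:basic}, we may also let the
last epoch run to its end, at a cost of at most $N$ in the bound.

Let $\Hist_e$ be the history before epoch $e$, including earlier
samples. Put $\bar V_e=\E[V_{\theta^*}\mid\Hist_e]$. A superscript $e$
marks the objects~\eqref{eq:fields} for the design of epoch $e$. Define
$Y^{-1}$ using $B_i^{-1}=\bar s_i^{-1}=1$; here $-1$ is an epoch index.
By Lemma~\ref{lem:design}, $\E D(\theta^e)$ is at most
\[
 D_e:=C_\kappa N^3\epsilon_e\log^3T .
\]

\emph{Accuracy.} The opening rounds give every item
$\min_\sigma\sum(s-\sigma)^2\ge cN$. Together with
Lemma~\ref{lem:realize}, this shows that after epoch $e$ the minimum
over all past regular plays is at least $ct_eJ_i^e/N$. The smallest
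eigenvalue of $\sum(1,s)^\top(1,s)$ is at least a constant times this
minimum. Now use Lemma~\ref{lem:conc} and the boundedness of $\Theta$.
With probability at least $1-T^{-5}$, two posterior draws given
$\Hist_{e+1}$ satisfy
\begin{equation}
\label{eq:radius}
 |\theta_i-\theta_i'|\le CB_i^e\qquad\text{for all }i .
\end{equation}

\emph{A potential.} Let $S_e=V_\theta-V_{\theta'}$, for two fresh
independent posterior draws given $\Hist_e$. For a constant $A$ chosen
below, define
\[
 \delta_e=\E\max(\bar V_e+16S_e+AY^{e-1})-\E\max\bar V_e\ \ge0 .
\]
Put $Z=V_{\theta^e}-\bar V_e$ and $Z'=\bar V_{e+1}-\bar V_e$. Given
$\Hist_e$, each of $\pm Z$ and $\pm Z'$ is a conditional expectation of
a random function with the law of $S_e$. Jensen's inequality and the
convexity of the maximum give, for $|r|\le4$,
\begin{equation}
\label{eq:jensen}
 \E\max\big(\bar V_e+rZ+\tfrac A4Y^{e-1}\big)
 \le\E\max\bar V_e+\delta_e/4 .
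\end{equation}
The same holds with $Z'$ in place of $Z$. Since $Y^{e-1}\ge0$, that
term may also be omitted.

\emph{Replacing the posterior error by Gaussian noise.} Let
$\theta,\theta'$ be the draws in $S_{e+1}$. Apply~\eqref{eq:radius} at
both $\Hist_{e+1}$ and $\Hist_e$. Outside an event of probability
$O(T^{-5})$, we have $|\theta_i-\theta_i'|\le CB_i^e$, and both points
lie within $CB_i^{e-1}$ of $\theta_i^e$. The function
\[
 u_{\theta_i}-u_{\theta_i'}
 -\ip{\theta_i-\theta_i'}{\nabla u_{\theta_i^e}}
\]
then has $s$-derivative at most $C(B_i^{e-1})^2$ in absolute value. So
the $i$th term of $S_{e+1}(x)$ is the sum of three parts:
\begin{itemize}
\item a quantity independent of $x$;
\item the linear term
  $\int\ip{\theta_i-\theta_i'}{\nabla u_{\theta_i^e}}\,d\pi_{i,x}$;
\item a remainder of absolute value at most
  $C(B_i^{e-1})^2\int|s-\bar s_i^{e-1}|\,d\pi_{i,x}$.
\end{itemize}

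The posterior is a product, so we may swap $\theta_i$ and $\theta_i'$
independently for each $i$. This multiplies the terms by independent
random signs, and it preserves the event above. The first parts come out
of the maximum and have mean zero. The remainders sum to at most
$CY^{e-1}$.

For the linear terms, note that for $d\in\mathbb R^2$ and
$\varsigma=\operatorname{sign}\ip{\xi_i}{d}$,
\[
 \varsigma d=\sqrt{\pi/2}\;|d|\;\E[\xi_i\mid\varsigma].
\]
Also, the mean of a convex function of independent centered Gaussians
is nondecreasing in their scales. By Jensen's inequality, we may
therefore replace each signed difference by $CB_i^e\xi_i$. We obtain
\begin{equation}
\label{eq:gauss}
 \delta_{e+1}+\E\max\bar V_{e+1}
 \le\E\max\big(\bar V_{e+1}+C_3\Gamma^e+AY^e+C_3Y^{e-1}\big)
    +O(NT^{-5}).
\end{equation}
The constant $C_3$ does not depend on $A$ or $\kappa$. Fix $A=16C_3$
and $\kappa=2A$.

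\emph{Contraction.} The function maximized on the right
of~\eqref{eq:gauss} equals
\[
 \tfrac12\big(V_{\theta^e}+2C_3\Gamma^e+2AY^e\big)
 +\tfrac14\big(\bar V_e+4Z'+\tfrac A4Y^{e-1}\big)
 +\tfrac14\big(\bar V_e-2Z\big).
\]
By~\eqref{eq:design}, the first bracket has expected maximum at most
$\E\max(\bar V_e+Z)+D_e$. Apply~\eqref{eq:jensen} to this and to the
other two brackets. Since $\E\max\bar V_{e+1}\ge\E\max\bar V_e$, we get
\[
 \delta_{e+1}\le\delta_e/4+D_e .
\]
We have $\delta_0\le CN\le CD_0$ and $D_{e+1}=D_e/2$. By induction,
$\delta_e\le CD_e$ for all $e$.

\emph{Regret.} By~\eqref{eq:design},
$\E V_{\theta^e}(\mu^e)\ge N\E g-D_e$. By~\eqref{eq:jensen} and
$\E\max\bar V_e\le N\E g$, we have
$\E(\bar V_e+2Z)(\mu^e)\le N\E g+\delta_e$. Since
$\bar V_e=2V_{\theta^e}-(\bar V_e+2Z)$, it follows that
\[
 \E\bar V_e(\mu^e)\ge N\E g-2D_e-\delta_e .
\]
Given $\Hist_e$, the sample $\theta^e$ is independent of $\theta^*$. So
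Lemma~\ref{lem:realize} bounds the regret of epoch $e$ by
\[
 Ct_eD_e/N+CN^2\le CN^3\log^4T .
\]
There are $O(\log T)$ epochs, and the opening rounds cost at most
$3N^2$. This proves part 2. \qed

Finally, apply~\eqref{eq:lower} to Algorithm~\ref{alg:two} with
$T=\lceil C'N^5\log^{10}N\rceil$, where $C'$ is a large constant. Its
regret is then at most half the right side of~\eqref{eq:lower}. Hence
$\E[\bar g-g]\ge c\sqrt{N/T}\ge cN^{-2}\log^{-5}N$. This completes the
proof of Theorem~\ref{thm:gap}. \qed

\end{document}
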